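\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\wh}{\widehat}
\newcommand{\ts}{\theta^\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator*{\argmin}{argmin}

\title{Robust supervised learning beyond the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
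We study linear supervised learning when an adversary replaces a fraction $\eta$ of the $n$ samples and the features have an unknown covariance with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Below about $\eta^2d^2$ samples, known polynomial-time guarantees degrade with the condition number $\lambda_1/\lambda_d$ and become void once it exceeds $1/\eta$. We show that the relevant quantity is $\lambda_k/\lambda_d$, with $k$ equal to $\sqrt n/\eta$ up to logarithmic factors: the $k$ largest eigenvalues can be arbitrary at no cost. For sub-Gaussian features and losses such as the Huber and logistic losses, we give a polynomial-time algorithm with excess risk of order $\eta\lambda_k/\lambda_d+d/n$, which needs no knowledge of the spectrum. For every spectrum, prescribed up to a factor $2$, we prove a lower bound against low-degree polynomials that matches both this corruption term and the breakdown point. In particular, a constant fraction of outliers can be handled with $O(d)$ samples when up to $\sqrt d/\log d$ eigenvalues are arbitrarily large and the others are comparable. A second algorithm, based on singular value decompositions, allows heavy-tailed features and reaches $k$ of order $1/\eta$ once $n\gtrsim d/\eta$.
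\end{abstract}

\section{Introduction}

Corrupted rows are hardest to detect when the features are strongly correlated, because a row can then be extreme in a direction of small variance and still look ordinary in Euclidean norm. This creates no statistical difficulty, since linear learning is invariant under linear changes of the features. It does create a computational one. Our aim is to find out which part of the spectrum is responsible for it.

\paragraph{Setting.}
Let $(X,Y)\in\R^d\times\R$ have distribution $P$. The matrix $\Sigma=\E[XX^\top]$ is unknown and has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. We put $\lambda_j=0$ for $j>d$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Given a loss $\ell$ and a closed convex set $\Theta\subseteq\R^d$, the target is
\[
\ts\in\argmin_{\theta\in\Theta}R(\theta),\qquad R(\theta):=\E\big[\ell(X^\top\theta,Y)-\ell(0,Y)\big],\qquad R^\star:=R(\ts).
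\]

\begin{assumption}\label{a:loss}
The map $z\mapsto\ell(z,y)$ is convex and $1$-Lipschitz for every $y$. There are $\mu,r_0>0$ such that $R(\theta)-R^\star\ge\frac\mu2\|\theta-\ts\|_\Sigma^2$ for all $\theta\in\Theta$ with $\|\theta-\ts\|_\Sigma\le r_0$.
\end{assumption}

\begin{assumption}\label{a:data}
The data $(X_i,Y_i)_{i=1}^n$ come from $n$ independent samples of $P$, of which an adversary who sees all of them replaces at most $\eta n$, where $\eta>0$. For some $K\ge1$, the inequality
\[
(\E|X^\top v|^q)^{1/q}\le \tfrac12K\sqrt q\,\|v\|_\Sigma\qquad\text{for all }v\in\R^d
\]
holds either for $q=4$ (\emph{heavy-tailed case}) or for all $q\ge4$ (\emph{sub-Gaussian case}).
\end{assumption}

The curvature in Assumption~\ref{a:loss} is measured in the norm $\|\cdot\|_\Sigma$, so it hides no condition number. Here are the two main examples.

\medskip\noindent\emph{Linear regression.}
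Let $\Theta=\R^d$ and $Y=X^\top\ts+\xi$, where $\xi$ is independent of $X$, $\mathbb P(|\xi|\le\sigma)\ge1/2$, and either $\xi$ is symmetric or $\E X=0$. Take the Huber loss whose derivative is $(z-y)/(2\sigma)$ clipped to $[-1,1]$. Then $\nabla R(\ts)=0$. Restricting the Taylor remainder to the event $\{|\xi|\le\sigma,|X^\top v|\le\sigma\}$ gives
$R(\ts+v)-R^\star\ge(\|v\|_\Sigma^2-K^4\|v\|_\Sigma^4/\sigma^2)/(8\sigma)$.
So we can take $\mu=1/(8\sigma)$ and $r_0=\sigma/(2K^2)$. The noise needs no moments.

\medskip\noindent\emph{Logistic loss.}
Let $b=2K^2(1+\|\ts\|_\Sigma)$. If $\|\theta-\ts\|_\Sigma\le1$, the Cauchy--Schwarz and Markov inequalities show that the event $\{|X^\top\theta|>b\}$ carries at most half of $\E(X^\top v)^2$, for every $v$. Since $\ell''(z,y)\ge e^{-|z|}/4$, we can take $\mu=e^{-b}/8$ and $r_0=1$.

\paragraph{Robust coordinate and gradient descent.}
Ga\"iffas and Merad~\cite{GM} reduce robust learning to one-dimensional problems, by running coordinate gradient descent (CGD) on robust estimates of the partial derivatives. One-dimensional robustness is insensitive to scale, and multiplying a feature by a constant does not change the predictions of their cyclic algorithm. However, the errors of the coordinates add up. In regression, their bound on $\|\wh\theta-\ts\|_\Sigma^2/\sigma^2$ contains a term of order at least $\eta\tr(\Sigma)/\lambda_d$.

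Multivariate gradient estimators avoid this sum, but they work in a fixed Euclidean norm. The best resulting bound is $\eta\lambda_1/\lambda_d$, valid when this quantity is small~\cite{ABCS}. The factor $\lambda_1/\lambda_d$ can be removed by sum-of-squares methods once $n$ exceeds roughly $\eta^2d^2$~\cite{DHPTa,ABCS}. Below this sample size, a single large eigenvalue is enough to void these guarantees.

The contrast suggests a question: \emph{in how many unknown directions at once can an efficient robust method be insensitive to scale?} To answer it, we introduce
\[
\kappa_k:=\lambda_{\min(k+1,d)}/\lambda_d ,
\]
the condition number that remains when the $k$ largest eigenvalues are ignored.

\paragraph{Main contributions.}
Up to logarithms, the answer is $\sqrt n/\eta$.
\begin{itemize}
\item For sub-Gaussian features, we obtain in polynomial time an excess risk of order $\eta\kappa_k+d/n$ with $k\asymp\sqrt n/(\eta\log n)$, whenever this quantity is small (Theorem~\ref{t:main}). The method reweights the samples using the features only, then minimizes an ordinary weighted empirical risk.
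\item For every spectrum, we show that low-degree polynomials cannot improve on $\eta\kappa_k$ when $k$ exceeds $\sqrt n/\eta$ by logarithmic factors, and that they break down when $\eta\kappa_k$ exceeds a constant (Theorem~\ref{t:lower}). This holds for Gaussian data with independent outliers.
\item For features with four moments and $n\gtrsim d/\eta$, we reach $k\asymp1/\eta$ at the cost of polylogarithmically many singular value decompositions and a computation in dimension $O(k)$ (Section~\ref{s:spectral}). This gives an excess risk that is linear in $\eta$ even without strong convexity (Section~\ref{s:weak}).
\end{itemize}

Throughout, $\delta\in(0,1)$ is a failure probability and
\[
\nu:=\eta+\frac{d+\log(2/\delta)}n .
\]
The letters $c$ and $C$ denote small and large positive constants that depend only on $K$ and may change between occurrences. We write $\|\cdot\|$ for Euclidean and operator norms, and $[n]=\{1,\dots,n\}$. Eigendecompositions, convex programs and scalar root finding are counted as exact polynomial-time operations.

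\section{Learning with balanced weights}

\subsection{The procedure}

For $w\in[0,1]^n$ and $T\subseteq[n]$, let
\[
\Sigma_w[T]:=\frac1n\sum_{i\in T}w_iX_iX_i^\top,\qquad \Sigma_w:=\Sigma_w[[n]],\qquad R_w(\theta):=\frac1n\sum_{i=1}^nw_i\,\ell(X_i^\top\theta,Y_i).
\]
We put $\epsilon=\eta$ in the sub-Gaussian case and $\epsilon=C_0\nu$ in the heavy-tailed case, where $C_0$ is the absolute constant of Lemma~\ref{l:good} below.

\begin{definition}
Weights $w\in[0,1]^n$ are \emph{$\tau$-balanced} if $\sum_i(1-w_i)\le2\epsilon n$ and
\begin{equation}\label{e:bal}
\Sigma_w[T]\preceq\tfrac12(\Sigma_w+\tau I)\qquad\text{for all }T\subseteq[n]\text{ with }|T|\le\epsilon n .
\end{equation}
\end{definition}

In words, no small group of samples carries most of the variance in any direction, unless this variance is of order $\tau$ or less. Balanced weights with $\tau=0$ exist with high probability, but finding them is the computational difficulty. Section~\ref{s:filters} describes two procedures $\mathtt{Filter}(\tau)$ whose output always satisfies~\eqref{e:bal}. Algorithm~\ref{alg} lowers $\tau$ for as long as the filter removes little weight.

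\begin{algorithm}[ht]
\caption{Learning with balanced weights}\label{alg}
\begin{algorithmic}[1]
\STATE $\tau\gets320\max_i\|X_i\|^2$ and $w\gets\mathtt{Filter}(\tau)$
\WHILE{$\tau>\lambda_{\min}(\Sigma_w)/2$}
\STATE $w'\gets\mathtt{Filter}(\tau/2)$
\STATE If $\sum_i(1-w_i')>2\epsilon n$, leave the loop. Otherwise $w\gets w'$ and $\tau\gets\tau/2$
\ENDWHILE
\RETURN a minimizer $\wh\theta_w$ of $R_w$ over $\Theta$
\end{algorithmic}
\end{algorithm}

The last step is a standard convex problem, which ordinary CGD can solve when the loss is smooth and $\Theta=\R^d$. The weights depend neither on the labels nor on the loss.

\subsection{Theoretical guarantees under strong convexity}

We start with a statement that applies to any filter.

\begin{theorem}\label{t:generic}
Suppose that Assumptions~\ref{a:loss} and~\ref{a:data} hold and that $\nu\le c$. Fix $\tau\ge0$ such that $\cE:=\nu+\epsilon\tau/\lambda_d\le c(\mu r_0)^2$. With probability at least $1-\delta$, all $\tau$-balanced weights satisfy
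\begin{equation}\label{e:cov}
\tfrac12\Sigma\preceq\Sigma_w\preceq4\Sigma+\tau I
\end{equation}
and
\begin{equation}\label{e:risk}
\|\wh\theta_w-\ts\|_\Sigma^2\le\frac{C\cE}{\mu^2},\qquad R(\wh\theta_w)-R^\star\le\frac{C\cE}{\mu}.
\end{equation}
\end{theorem}

All proofs are in Appendix~\ref{s:proofs}. Cleaning the features before minimizing a Lipschitz loss is an idea of Pensia, Jog and Loh~\cite{PJL}, see also~\cite{JLST}, and the localization step in the proof follows~\cite{CLL}. The substance of our main result is how small $\tau$ can be made efficiently.

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:loss} and~\ref{a:data} hold and that $\nu\le c$. Run Algorithm~\ref{alg} in one of the following ways.
\begin{enumerate}
\item[(a)] In the sub-Gaussian case, use the semidefinite filter, and put
\[
k=\Big\lfloor\frac{c\sqrt n}{\eta\log n}\Big\rfloor,\qquad \cE=\eta\,\kappa_k+\frac{d+\log(2/\delta)}n .
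\]
\item[(b)] In the heavy-tailed case, use the spectral filter with any integer $0\le k\le c/\nu$, and put $\cE=\nu\kappa_k$.
\end{enumerate}
With probability at least $1-\delta$, the final weights satisfy $\Sigma/2\preceq\Sigma_w\preceq4\Sigma+320\kappa_k\lambda_dI$, and \eqref{e:risk} holds provided that $\cE\le c(\mu r_0)^2$. On the same event, the running time is polynomial in $n$, $d$ and $\log(2+\max_i\|X_i\|^2/\lambda_d)$.
\end{theorem}

For linear regression, $\mu r_0$ depends only on $K$, and part (a) reads
\begin{equation}\label{e:reg}
\|\wh\theta-\ts\|_\Sigma^2\le C\sigma^2\Big(\eta\,\kappa_k+\frac{d+\log(2/\delta)}n\Big)
\end{equation}
whenever the term in parentheses is at most $c$.

\paragraph{Factor models.}
Suppose that $s$ eigenvalues are arbitrarily large and that the others are within a constant factor of each other. Then a constant fraction of outliers is tolerated as soon as $n\gtrsim d+s^2\log^2d$. Earlier guarantees that are uniform in the large eigenvalues need $n\gtrsim d^2$.

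\paragraph{Power laws.}
Suppose that $\lambda_j=j^{-a}$ and $d\lesssim n\le d^2$. Up to logarithms, we tolerate $\eta$ of order $(\sqrt n/d)^{a/(a+1)}$, compared with $\max(d^{-a},\sqrt n/d)$ for earlier methods. Theorem~\ref{t:lower} matches this exponent.

\section{Two filters for the features}\label{s:filters}

Table~\ref{tab} compares the two filters with earlier methods.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Features & Corruption term & Main computation\\
\midrule
Robust CGD~\cite{GM} & heavy-tailed & $\eta\tr(\Sigma)/\lambda_d$ & univariate estimators\\
Robust gradients~\cite{ABCS} & Gaussian & $\eta\kappa_0$ & nearly linear time\\
Spectral filter & heavy-tailed & $\eta\kappa_k$, $k\asymp1/\eta$ & SVDs\\
Semidefinite filter & sub-Gaussian & $\eta\kappa_k$, $k\asymp\sqrt n/(\eta\log n)$ & semidefinite programs\\
\bottomrule
\end{tabular}
\caption{Corruption term in the bound on $\|\wh\theta-\ts\|_\Sigma^2/\sigma^2$ for linear regression. The third row is stated for $\eta n\ge d+\log(2/\delta)$.}\label{tab}
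\end{table}

Both analyses refer to a large set of well-behaved samples.

\begin{lemma}\label{l:good}
There are an absolute constant $C_0\ge1$ and a constant $\beta=\beta(K)>0$ with the following property. Under Assumption~\ref{a:data} and $\nu\le c$, we have $2\epsilon\le\beta$, and with probability at least $1-\delta/2$ there is a set $G$ of uncorrupted indices with $|G^c|\le\epsilon n$ such that
\[
\tfrac{255}{256}\Sigma\preceq\Sigma_w[G]\preceq\tfrac{257}{256}\Sigma\qquad\text{for all }w\in[0,1]^n\text{ with }\sum_{i\in G}(1-w_i)\le\beta n .
\]
\end{lemma}

Subtracting the lower bound for $1-w$ from the upper bound for the all-ones vector gives
\begin{equation}\label{e:small}
\Sigma_w[G]\preceq\Sigma/128\qquad\text{whenever }\sum_{i\in G}w_i\le\beta n .
\end{equation}
In particular, the indicator of $G$ is $0$-balanced. An exhaustive search therefore achieves~\eqref{e:risk} with $\cE=\nu$, and any dependence on the spectrum has a computational origin.

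Both filters start from $w=(1,\dots,1)$ and repeat the same operation. Given scores $s_i\ge0$, a \emph{halving step} replaces $w_i$ by $w_ie^{-us_i}$, with $u$ chosen so that $\sum_iw_is_i$ is halved. We call $w$ \emph{safe} if $\sum_{i\in G}(1-w_i)\le\sum_{i\notin G}(1-w_i)$. This is the usual invariant of filtering~\cite{DKKLMS,DK}, and the initial weights are safe.

\begin{lemma}\label{l:safe}
Safe weights satisfy $\sum_i(1-w_i)\le2\epsilon n$ and $\Sigma\preceq2\Sigma_w$. They remain safe after a halving step with $\sum_{i\in G}w_is_i\le\frac14\sum_iw_is_i$.
\end{lemma}

\subsection{The semidefinite filter}

Let $\cM_d$ be the cone of block matrices $M=(M_{ij})_{0\le i,j\le n}$, with $d\times d$ blocks, such that
\[
M\succeq0,\qquad M_{ij}=M_{ij}^\top\ \text{ for all }i,j,\qquad M_{0i}=M_{ii}\ \text{ for all }i,\qquad \sum_{i=1}^nM_{ii}\preceq\epsilon nM_{00}.
\]
We use three properties of this cone.
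\begin{itemize}
\item It contains the matrix with blocks $a_ia_jvv^\top$ whenever $v\in\R^d$, $a_0=1$ and $(a_i)_{i\ge1}$ is the indicator of a set of size at most $\epsilon n$.
\item Its elements satisfy $0\preceq M_{ii}\preceq M_{00}$, as seen by testing $M$ against $v$ in block $0$ and $-v$ in block $i$.
\item For any $L\in\R^{d\times k}$, the map $M_{ij}\mapsto L^\top M_{ij}L$ sends $\cM_d$ into $\cM_k$.
\end{itemize}
The filter solves
\begin{equation}\label{e:sdp}
\max\Big\{\frac1n\sum_{i=1}^nw_iX_i^\top M_{ii}X_i\ :\ M\in\cM_d,\ \tr\big(M_{00}(\Sigma_w+\tau I)\big)\le1\Big\}.
\end{equation}
It stops if the value is at most $1/2$. Otherwise it makes a halving step with scores $s_i=X_i^\top M_{ii}X_i$, where $M$ is optimal, and starts again.

The filter never estimates the leading eigenspace of $\Sigma$. This matters, because the adversary could make such an estimate depend on the clean samples. Only the analysis splits $X$ along the true leading eigenspace. The second property of the cone bounds the trailing part, and the third reduces the leading part to the $k$-dimensional quantity
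\[
F(z_1,\dots,z_n):=\max\Big\{\frac1n\sum_{i=1}^nz_i^\top M_{ii}z_i\ :\ M\in\cM_k,\ \tr M_{00}\le1\Big\}.
\]

\begin{lemma}\label{l:key}
Let $1\le k\le n$ and $n\ge2$. Let $z_1,\dots,z_n\in\R^k$ be i.i.d., with $\E[z_iz_i^\top]=I$, and sub-Gaussian in the sense of Assumption~\ref{a:data}. With probability at least $1-\delta/4$,
\[
F(z_1,\dots,z_n)\le C\Big(\epsilon+\frac{k+\log n}n+\frac{\epsilon k\log n}{\sqrt n}\Big)^{1/2}+\frac{C\log(2/\delta)}n .
\]
\end{lemma}

\begin{proposition}\label{p:sdp}
For any data and any $\tau>0$, the semidefinite filter stops after $O(d\Lambda)$ rounds, where $\Lambda:=\log(2d+\max_i\|X_i\|^2/\tau)$, and its output satisfies~\eqref{e:bal}. In the sub-Gaussian case, suppose that $\nu\le c$ and $0\le k\le c\sqrt n/(\eta\log n)$. Then, with probability at least $1-3\delta/4$, the output is $\tau$-balanced for all $\tau>0$ with $\tau\ge160\lambda_{k+1}$.
\end{proposition}

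\paragraph{Comparison with~\cite{DHPTa}.}
The quantity $F$ bounds a sparse singular value. The threshold $n\approx\epsilon^2k^2$ for certifying such bounds was found by Diakonikolas, Hopkins, Pensia and Tiegel~\cite{DHPTa}, using sum-of-squares proofs and graph matrices. Lemma~\ref{l:key} reaches it with one explicit program and a short proof. Our argument combines the Cauchy--Schwarz inequality with a partial transposition, a device known from certificates for random tensors~\cite{HSS}. The passage from Gaussian to sub-Gaussian vectors by Talagrand's comparison theorem is taken from~\cite{DHPTb}.

\subsection{The spectral filter}\label{s:spectral}

This filter takes an integer $k\ge0$ as an extra input. Put $t=\tau/5$ and $p=1+\lceil\log_2d\rceil$.

\medskip\noindent\emph{Stage 1.}
Let $A=\Sigma_w/t$, $\psi(A)=A^{p-1}(I+A^p)^{-1}$ and $r=\tr(A\psi(A))$. The number $r$ is a smooth count of the eigenvalues of $\Sigma_w$ above $t$. While $r>8k+1$, make a halving step with scores $s_i=X_i^\top\psi(A)X_i/t$ and recompute $A$ and $r$.

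\medskip\noindent\emph{Stage 2.}
Let $V$ be the span of the eigenvectors of $\Sigma_w$ with eigenvalue at least $t$ at the end of Stage~1. It stays fixed from now on. Let $x_i$ be the projection of $X_i$ on $V$. As operators on $V$, define
\[
A_V=\frac1n\sum_{i=1}^nw_ix_ix_i^\top+tI,\qquad B_V=\frac1n\sum_{i\in U}w_ix_ix_i^\top,\qquad\text{where } U=\Big\{i:x_i^\top A_V^{-1}x_i>\frac1{16\epsilon}\Big\}.
\]
Stop if $B_V\preceq A_V/16$. Otherwise choose $v\in V$ with $v^\top A_Vv=1$ and $v^\top B_Vv>1/16$, make a halving step with scores $s_i=(x_i^\top v)^2\mathbf 1_{i\in U}$, and repeat.

\begin{proposition}\label{p:spec}
For any data with $n\ge d$ and any $\tau>0$, the spectral filter uses $O(nd^2\Lambda^3+n\min(k,d)^3\Lambda)$ operations, and its output satisfies~\eqref{e:bal}. If $\nu\le c$ and $k\le c/\nu$, then on the event of Lemma~\ref{l:good} the output is $\tau$-balanced for all $\tau>0$ with $\tau\ge160\lambda_{k+1}$.
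\end{proposition}

Stage~1 is a smooth version of the whitened scores that~\cite{DKKLT} introduced for list-decodable mean estimation. Its potential function, $\log\det(I+A^p)$, plays the role of the Schatten norm in~\cite{DKPP}.

\paragraph{Comparison with~\cite{GM,ABCS}.}
Take $k\asymp1/\nu$. Since $\lambda_{k+1}\le\tr(\Sigma)/(k+1)$, Theorem~\ref{t:main}(b) gives
\[
\cE\le\min\big(\nu\lambda_1/\lambda_d,\ \nu+C\nu^2\tr(\Sigma)/\lambda_d\big).
\]
The first term is the rate of~\cite{ABCS}, obtained here for heavy-tailed data as soon as $n\gtrsim d/\eta$. In the second, the trace that appears in~\cite{GM} is multiplied by $\nu^2$ instead of $\nu$. On the other hand, our cost is that of a direct least-squares solver, up to logarithms when $k\le d^{2/3}$, while these two works use first-order iterations. Moreover, \cite{GM} needs only two moments of $X$ for Lipschitz losses.

\section{A matching computational lower bound}

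Let $\mathbb P$ and $\mathbb Q$ be two distributions of datasets. Their degree-$D$ advantage is
\[
\Adv_D(\mathbb P,\mathbb Q):=\sup_f\frac{\E_{\mathbb P}f}{(\E_{\mathbb Q}f^2)^{1/2}},
\]
where $f$ ranges over polynomials of degree at most $D$ in the features whose coefficients are square-integrable functions of the labels. When the advantage tends to $1$, no such polynomial separates the two means by a constant multiple of its standard deviation under $\mathbb Q$. For $D$ a power of $\log n$ larger than one, this is a standard form of evidence of computational hardness~\cite{KWB}. It is not a lower bound against all algorithms.

\begin{theorem}\label{t:lower}
Let $\lambda_1\ge\dots\ge\lambda_d>0$ be arbitrary, $1\le k<d\le n$ and $\eta\le1/120$. Let $\rho\in(0,1)$ satisfy $\eta\le30\rho^2\le\eta\kappa_k$. There are a distribution $Q$ and a finite family of distributions $(P_u)$ on $\R^d\times\R$ with the following properties, where $\mathbb Q=Q^{\otimes2n}$ and $\mathbb P$ is the average of the $P_u^{\otimes2n}$.
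\begin{enumerate}
\item[(a)] Each $P_u$ is a mixture that gives weight at least $1-\eta/2$ to a model $X\sim\cN(0,\Sigma)$, $Y=X^\top\ts+\xi$, with independent noise $\xi\sim\cN(0,\sigma^2)$. Here $\sigma^2=1-\rho^2$, $\|\ts\|_\Sigma=\rho$, and the $j$-th eigenvalue of $\Sigma$ lies in $[\lambda_j/2,\lambda_j]$ for every $j$.
\item[(b)] For an absolute constant $C_1$ and every $D\ge1$,
\[
\Adv_D(\mathbb P,\mathbb Q)^2\le e^\zeta\qquad\text{whenever}\qquad\zeta:=C_1n\Big(\frac{D\log_2(2\lambda_1/\lambda_k)}{\eta k}\Big)^2\le1 .
\]
\item[(c)] Suppose that an estimator achieves $\|\wh\theta-\ts\|_\Sigma\le\rho/2$ with probability at least $1-\alpha$ from $n$ samples of each $P_u$. Then one call to it and $O(nd)$ operations distinguish $\mathbb P$ from $\mathbb Q$, with both error probabilities at most $\alpha+e^{-n\rho^2/128}$.
\end{enumerate}
\end{theorem}

Suppose that $k$ is much larger than $(\sqrt n/\eta)D\log(2\lambda_1/\lambda_k)$. Then $\zeta$ is small and $\eta n$ is large, so $n$ samples of $P_u$ contain at most $\eta n$ outliers with high probability. If $\eta\kappa_k<30$, take $\rho^2=\eta\kappa_k/30$. An estimator with squared error at most $\sigma^2\eta\kappa_k/120$ would solve a testing problem on which degree-$D$ polynomials fail. If $\eta\kappa_k\ge30$, we may take $\rho$ close to $1$, and the same holds for a squared error bounded by any fixed multiple of $\sigma^2$.

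The corruption term in~\eqref{e:reg} and the condition $\eta\kappa_k\le c$ are therefore both sharp in this model of computation, up to logarithmic factors in the index $k$. The two ends of the spectrum play different roles. Almost $\sqrt n/\eta$ large eigenvalues are harmless, whereas the hard instance needs only one small eigenvalue.

\section{Related works}

Efficient robust estimation in high dimension began with~\cite{DKKLMS,LRV}, and the book~\cite{DK} covers its development. It was applied to supervised learning through robust gradient estimates~\cite{PSBR} and through the filtering of gradients~\cite{Sever}. Fast regression algorithms followed in~\cite{CAT,PJL,JLST}. When the covariance is unknown, their guarantees involve $\lambda_1/\lambda_d$. Sum-of-squares algorithms~\cite{KKM,BP} do not depend on it, but they rely on certified fourth moments, which for constant $\eta$ takes of order $d^2$ samples or more. Filtering with scores obtained from a semidefinite relaxation appears in~\cite{ZJS}.

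The closest work is by Adil, B{\l}asiok, Chen and Sridharan~\cite{ABCS}. For Gaussian features, they obtain squared error $O(\sigma^2\eta\kappa_0)$ in nearly linear time from $\widetilde O(d/\eta^4)$ samples when $\eta\kappa_0\lesssim1$. They also prove statistical query and low-degree lower bounds for the worst covariance with a given $\kappa_0$. Our results give the answer for each spectrum, and show that $\kappa_0$ is the right parameter only if many eigenvalues are close to the largest. Like theirs, our hard instance follows the moment-matching approach of Diakonikolas, Kong and Stewart~\cite{DKS}. The threshold $\eta^2k^2$ is also that of the planted sparse vector problem~\cite{MW}.

Tolerance to a few large eigenvalues is a familiar goal in numerical linear algebra, and it has been studied for sparse regression without outliers~\cite{KKMR}. Efficient robust principal component analysis~\cite{JLT} recovers a direction of nearly maximal variance. The covariance estimate in Theorem~\ref{t:main} has a guarantee of a different kind: it is correct up to a constant factor in every direction whose variance is at least $\lambda_{k+1}$.

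\section{Theoretical guarantee without strong convexity}\label{s:weak}

When $\lambda_d$ is very small, the Euclidean strong convexity of the risk is of no use. A bounded parameter set can then replace it.

\begin{theorem}\label{t:weak}
Suppose that Assumptions~\ref{a:loss} and~\ref{a:data} hold, that $\nu\le c$, and that $\Theta$ has Euclidean diameter $\Delta$. Let $k$ and the filter be as in either part of Theorem~\ref{t:main}. Then, with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\[
R(\wh\theta_w)-R^\star\le C\Big(\frac\nu\mu+\Delta\sqrt{\epsilon\lambda_{k+1}}\Big),
\]
provided that the term in parentheses is at most $c\mu r_0^2$.
\end{theorem}

For the spectral filter with $k=\lfloor c/\nu\rfloor$, this bound is at most $C\nu(1/\mu+\Delta\sqrt{\tr\Sigma})$. It is linear in the fraction of outliers, with no lower bound on the spectrum. The corresponding corruption terms are $\Delta\sqrt{\eta\tr\Sigma}$ in~\cite{GM} and $\Delta\sqrt{\eta\lambda_1}$ in~\cite{Sever}, although these two results do not use the curvature in Assumption~\ref{a:loss}.

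\section{Conclusion}

For sub-Gaussian features, efficient robust learning is governed by the condition number that remains after about $\sqrt n/\eta$ leading eigenvalues are ignored. The upper bound is unconditional, and the matching lower bound holds against low-degree polynomials. We leave two questions open. The semidefinite filter runs in polynomial time but is not practical, and we do not know whether its threshold can be reached at the cost of the spectral filter. We also do not know the best index $k$ for features with only four moments.

\appendix
\section{Proofs}\label{s:proofs}

We write $(\widetilde X_i,\widetilde Y_i)$ for the samples before corruption, $P_n$ for their empirical measure, and $\widetilde z_i=\Sigma^{-1/2}\widetilde X_i$. We use the following known facts, in which $C$ is an absolute constant.

\begin{enumerate}
\item[(F1)] Let $f_v(x,y)=\phi(v^\top\Sigma^{-1/2}x;x,y)$, where each function $\phi(\cdot\,;x,y)$ is $L$-Lipschitz, vanishes at $0$ and is bounded by $b$ in absolute value. Then, with probability at least $1-\delta/4$,
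\[
\sup_{\|v\|\le1}|(P_n-P)f_v|\le C(L\sqrt\nu+b\nu).
\]
Indeed, symmetrization and contraction bound the expected supremum by $CL\sqrt{d/n}$, and Bousquet's inequality applies with variance at most $L^2$~\cite[Chapters 11 and 12]{BLM}.
\item[(F2)] Independent positive semidefinite $N\times N$ random matrices satisfy~\cite{Tropp}
\[
\E\Big\|\sum_iT_i\Big\|\le2\Big\|\sum_i\E T_i\Big\|+C\log(2N)\,\E\max_i\|T_i\| .
\]
\item[(F3)] Let $Z\in\R^N$ satisfy $\|Z^\top t\|_{\psi_2}\le L\|t\|$ for all $t$, let $g\sim\cN(0,I_N)$, and let $\mathcal T$ be a symmetric subset of the unit ball. Then $\sup_{t\in\mathcal T}Z^\top t\le CL(\E\sup_{t\in\mathcal T}g^\top t+u)$ with probability at least $1-2e^{-u^2}$. This is Talagrand's comparison theorem~\cite[Sections 8.5 and 8.6]{Ver}.
\item[(F4)] Let $A,B\succeq0$ and $p\ge1$. Let $f$ be continuous and increasing, with $f(0)=0$ and $x\mapsto f(e^x)$ convex. Then $\tr f((A^{1/2}BA^{1/2})^p)\le\tr f(A^{p/2}B^pA^{p/2})$~\cite{Araki}.
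\item[(F5)] By concavity, $\log\det A'\le\log\det A-\tr(A^{-1}(A-A'))$ for all $A,A'\succ0$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{l:good}}

Put $\gamma=1/2000$. For $b>0$, let $\xi_b$ be the supremum in (F1) for $\phi(t)=\min(t^2,b)$. Then $\xi_b\le C(\sqrt{b\nu}+b\nu)$ with probability at least $1-\delta/4$.

\paragraph{Upper bound.}
In the sub-Gaussian case, let $G$ consist of all uncorrupted indices. The usual covariance bound~\cite[Section 4.7]{Ver} gives $\frac1n\sum_i\widetilde z_i\widetilde z_i^\top\preceq(1+\gamma)I$ with probability at least $1-\delta/4$ when $\nu\le c$.

In the heavy-tailed case we use a minimax argument in the style of~\cite{DKP}. Choose $b=c_0/\nu$ with $c_0$ absolute and small enough that $\xi_b\le\gamma$. By rescaling when $\|v\|>1$, every $v\in\R^d$ satisfies
\[
\frac1n\sum_i\min\big((\widetilde z_i^\top v)^2,b\big)\le\|v\|^2+\gamma(1+\|v\|^2).
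\]
Take $W\succeq0$ with $\tr W=1$, put $q_i=\widetilde z_i^\top W\widetilde z_i$, and average over $v\sim\cN(0,W)$. For a standard Gaussian $g$,
\[
\E\min(q_ig^2,b)\ge\min(q_i,\gamma b)\,\E\min(g^2,1/\gamma)\ge(1-\gamma)\min(q_i,\gamma b).
\]
Hence $\frac1n\sum_i\min(q_i,\gamma b)\le1+4\gamma$. So at most $m:=2n/(\gamma b)$ indices have $q_i>\gamma b$, and the other $q_i$ sum to at most $(1+4\gamma)n$. This holds for every $W$. By the minimax theorem, there is $\pi\in[0,1]^n$ with $\sum_i(1-\pi_i)\le m$ and $\frac1n\sum_i\pi_i\widetilde z_i\widetilde z_i^\top\preceq(1+4\gamma)I$. Let $G$ consist of the uncorrupted indices with $\pi_i\ge1-\gamma$. Then $|G^c|\le\eta n+m/\gamma\le C_0\nu n$, and $\Sigma_w[G]\preceq(1+6\gamma)\Sigma$ for all $w$.

\paragraph{Lower bound.}
Put $b'=K^4/\gamma$ and $\beta=\gamma/b'$. For $\nu\le c$, we have $2\epsilon\le\beta$, and $\xi_{b'}\le\gamma$ with probability at least $1-\delta/4$. For a unit vector $v$, the fourth moment bound gives $\E\min((\widetilde z_1^\top v)^2,b')\ge1-\gamma$. Thus, if $\sum_{i\in G}(1-w_i)\le\beta n$,
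\[
\frac1n\sum_{i\in G}w_i(\widetilde z_i^\top v)^2\ge1-2\gamma-(\beta+\epsilon)b'\ge1-4\gamma .
\]
Since $6\gamma\le1/256$, the lemma follows.\qed

\subsection{Proof of Lemma~\ref{l:safe}}

The first claim follows from $|G^c|\le\epsilon n$ and Lemma~\ref{l:good}. For the second, let $S=\sum_iw_is_i$ and let $u$ increase from $0$ to its final value. The total weight decreases at rate $\sum_iw_ie^{-us_i}s_i\ge S/2$, and the weight of $G$ decreases at rate at most $S/4$. So $G^c$ loses at least as much weight as $G$.\qed

\subsection{Proof of Theorem~\ref{t:generic}}

We work on the event of Lemma~\ref{l:good}. Applying~\eqref{e:bal} to $T=G^c$ gives
\begin{equation}\label{e:out}
\Sigma_w[G^c]\preceq\Sigma_w[G]+\tau I\preceq2\Sigma+\tau I .
\end{equation}
Together with Lemma~\ref{l:good} and $2\epsilon\le\beta$, this proves~\eqref{e:cov}, simultaneously for all $\tau$.

Fix a deterministic $r>0$ and consider $\theta$ with $\|\theta-\ts\|_\Sigma\le r$. The function $f(x,y)=\ell(x^\top\theta,y)-\ell(x^\top\ts,y)$ satisfies $|f(x,y)|\le|x^\top(\theta-\ts)|$. Let $\bar f$ be $f$ clipped to $[-b,b]$ with $b=r/\sqrt\nu$, so that $|f-\bar f|\le f^2/b$. Write $f_i$ and $\bar f_i$ for their values at $(X_i,Y_i)$, and consider the seven quantities
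\[
Pf,\quad P\bar f,\quad P_n\bar f,\quad\frac1n\sum_{i\in G}\bar f_i,\quad\frac1n\sum_{i\in G}f_i,\quad\frac1n\sum_{i\in G}w_if_i,\quad\frac1n\sum_{i=1}^nw_if_i .
\]
In absolute value, their successive differences are at most
\[
r\sqrt\nu,\quad Cr\sqrt\nu,\quad\epsilon b,\quad2r\sqrt\nu,\quad2r\sqrt\epsilon,\quad\sqrt{\epsilon(2r^2+\tau\|\theta-\ts\|^2)} .
\]
The second bound is (F1) with $L=r$, and holds uniformly in $\theta$ with probability at least $1-\delta/4$. The fourth uses Lemma~\ref{l:good}. The last two use the Cauchy--Schwarz inequality, with Lemma~\ref{l:good} and~\eqref{e:out} respectively. Since $\epsilon\le C_0\nu$, we obtain, for all such $\theta$ and all $\tau$-balanced $w$,
\begin{equation}\label{e:dev}
\big|R_w(\theta)-R_w(\ts)-(R(\theta)-R^\star)\big|\le Cr\sqrt\nu+\sqrt{\epsilon\tau}\,\|\theta-\ts\| .
\end{equation}

Suppose that $r\le r_0$ and that the right-hand side of~\eqref{e:dev} is less than $\mu r^2/2$ for all $\theta\in\Theta$ in the ball $\|\theta-\ts\|_\Sigma\le r$. By Assumption~\ref{a:loss}, $R_w(\theta)>R_w(\ts)$ at every point of $\Theta$ on the boundary of this ball. By convexity, the minimizers of $R_w$ exist and lie in the ball. Applying~\eqref{e:dev} to them, we get
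\begin{equation}\label{e:loc}
\|\wh\theta_w-\ts\|_\Sigma\le r,\qquad R(\wh\theta_w)-R^\star\le\mu r^2/2 .
\end{equation}
As $\|\theta-\ts\|\le r/\sqrt{\lambda_d}$ in the ball, the choice $r=C\sqrt\cE/\mu$ meets both conditions.\qed

\subsection{Proof of Lemma~\ref{l:key}}

We first treat independent vectors $g_i\sim\cN(0,I_k)$. Put $H_i=g_ig_i^\top-I$ and $\bar k=k+\log n$.

\paragraph{Step 1: a deterministic bound.}
Take $M\in\cM_k$ with $\tr M_{00}\le1$. Write $M_{ij}=\E_u[u_iu_j^\top]$ for an auxiliary random vector $(u_0,\dots,u_n)$. Since $M_{ii}=M_{0i}$ and $\E_u\|u_0\|^2\le1$,
\[
\sum_{i=1}^ng_i^\top M_{ii}g_i=\sum_{i=1}^n\tr M_{ii}+\E_u\Big[u_0^\top\sum_{i=1}^nH_iu_i\Big]\le\epsilon n+\Big(\sum_{i,j=1}^n\E_u[u_i^\top H_iH_ju_j]\Big)^{1/2}.
\]
The terms with $i=j$ sum to at most $\|\sum_iH_i^2\|$, because $M_{ii}\preceq M_{00}$. In the other terms, the symmetry of the block $M_{ji}$ lets us reverse the product:
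\[
\E_u[u_i^\top H_iH_ju_j]=\tr(H_iH_jM_{ji})=\tr(H_jH_iM_{ji})=\E_u[u_i^\top H_jH_iu_j].
\]
Let $B$ be the $nk\times nk$ matrix with blocks $B_{ij}=H_jH_i$ for $i\ne j$ and $B_{ii}=0$. Since $\sum_{i\ge1}\E_u\|u_i\|^2\le\epsilon n$,
\begin{equation}\label{e:det}
nF(g_1,\dots,g_n)\le\epsilon n+\Big(\Big\|\sum_iH_i^2\Big\|+\epsilon n\|B\|\Big)^{1/2}.
\end{equation}

\paragraph{Step 2: preliminary estimates.}
By standard Gaussian bounds, the three variables
\[
S_1=\max_i\|g_i\|^2,\qquad S_2=\max_{i\ne j}\frac{(g_i^\top g_j)^2}{\|g_i\|^2},\qquad S_3=\Big\|\sum_ig_ig_i^\top\Big\|
\]
have $L^4$ norms at most $C\bar k$, $C\log n$ and $Cn$ respectively. From $H_i^2\preceq\|g_i\|^2g_ig_i^\top+I$, we get $\|\sum_iH_i^2\|\le S_1S_3+n$, whose expectation is at most $Cn\bar k$.

For the Frobenius inner product and any matrix $A$,
\begin{equation}\label{e:var}
\E\langle H_i,A\rangle^2\le2\|A\|_F^2 .
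\end{equation}
Let $\Gamma=(\langle H_j,H_l\rangle)_{j,l\in[n]}$. This Gram matrix has the same norm as $\sum_j\mathrm{vec}(H_j)\mathrm{vec}(H_j)^\top$. By (F2), \eqref{e:var} and $\|H_j\|_F^2\le S_1^2+k$,
\begin{equation}\label{e:gram}
\E\|\Gamma\|\le C(n+\bar k^2\log n).
\end{equation}

\paragraph{Step 3: the norm of $B$.}
For $J\subseteq[n]$, let $B^J$ be obtained from $B$ by keeping only the blocks in $J\times J^c$. Then $B$ is four times the average of the $B^J$ over all $J$, so it suffices to bound $\E\|B^J\|^2$ for a fixed $J$. Condition on $(g_j)_{j\notin J}$. The block rows
\[
R_i:(u_j)_{j\notin J}\mapsto\sum_{j\notin J}H_jH_iu_j,\qquad i\in J,
\]
are then independent, and $\|B^J\|^2=\|\sum_{i\in J}R_i^\top R_i\|$. We bound the two terms in (F2).

For a fixed $u$, the $a$-th coordinate of $R_iu$ is $\langle H_i,\sum_{j\notin J}H_je_au_j^\top\rangle$. By~\eqref{e:var},
\[
\E_{g_i}\|R_iu\|^2\le2\sum_{a=1}^k\Big\|\sum_{j\notin J}H_je_au_j^\top\Big\|_F^2=2\sum_{j,l\notin J}\Gamma_{jl}\,u_j^\top u_l\le2\|\Gamma\|\,\|u\|^2 .
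\]
Next, $R_iR_i^\top=\sum_{j\notin J}H_jH_i^2H_j$ and $H_jg_i=(g_i^\top g_j)g_j-g_i$. Therefore
\[
\|R_i\|^2\le\|g_i\|^2\Big\|\sum_{j\notin J}(H_jg_i)(H_jg_i)^\top\Big\|+\Big\|\sum_jH_j^2\Big\|\le2S_1^2(S_2S_3+n)+S_1S_3+n .
\]
By H\"older's inequality, the right-hand side has expectation at most $Cn\bar k^2\log n$. Applying (F2) conditionally and then~\eqref{e:gram}, we find $\E\|B^J\|^2\le C(n^2+n\bar k^2\log^2n)$. Hence
\[
\E\|B\|\le C(n+\bar k\sqrt n\log n).
\]
Insert this in~\eqref{e:det} and use Jensen's inequality. Since $\log^2n\le C\sqrt n$,
\begin{equation}\label{e:gauss}
\E F(g_1,\dots,g_n)\le C\Big(\epsilon+\frac{\bar k}n+\frac{\epsilon k\log n}{\sqrt n}\Big)^{1/2}.
\end{equation}

\paragraph{Step 4: sub-Gaussian vectors.}
Multiplying the $z_i$ by independent random signs does not change $F$, so we may assume that they are symmetric. Their concatenation $Z\in\R^{nk}$ then satisfies $\|Z^\top t\|_{\psi_2}\le C\|t\|$. Moreover, $\sqrt{nF(z_1,\dots,z_n)}=\sup_{t\in\mathcal T}Z^\top t$, where
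\[
\mathcal T=\Big\{(M_{ii}^{1/2}a_i)_{i\in[n]}\ :\ M\in\cM_k,\ \tr M_{00}\le1,\ \sum_i\|a_i\|^2\le1\Big\}.
\]
This set is symmetric, and it lies in the unit ball because $M_{ii}\preceq M_{00}\preceq I$. Its Gaussian width is at most $(n\E F(g_1,\dots,g_n))^{1/2}$. The lemma follows from (F3) and~\eqref{e:gauss}.\qed

\subsection{Proof of Proposition~\ref{p:sdp}}

When the filter stops, the matrices with blocks $a_ia_jvv^\top$ show that~\eqref{e:bal} holds.

To count the rounds, put $A=\Sigma_w+\tau I$. The constraint $\tr(M_{00}A)\le1$ implies $M_{00}\preceq A^{-1}$, so $s_i\le X_i^\top A^{-1}X_i$. If a halving step turns $w$ into $w'$, then by (F5) $\log\det(A/\tau)$ decreases by at least $\frac1n\sum_i(w_i-w_i')s_i\ge1/4$. This potential stays in $[0,d\Lambda]$, so there are at most $4d\Lambda$ halving steps.

For the last claim, we may assume that $k\le d$. Write $\widetilde X_i=Lz_i+b_i$, where $Lz_i$ is the projection of $\widetilde X_i$ on the $k$ leading eigenvectors of $\Sigma$ and $z_i\in\R^k$ is its whitened version. Then $LL^\top\preceq\Sigma$. By Lemma~\ref{l:key} and the hypotheses, $F(z_1,\dots,z_n)\le1/32$ with probability at least $1-\delta/4$. If $k=0$, this part is absent. On the event of Lemma~\ref{l:good}, we also have $\frac1n\sum_{i\in G}b_ib_i^\top\preceq2\lambda_{k+1}I$.

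Let $w$ be safe and let $M$ be feasible for~\eqref{e:sdp}. Since $(L^\top M_{ij}L)_{i,j}\in\cM_k$ and $M_{ii}\preceq M_{00}$,
\begin{align*}
\frac1n\sum_{i\in G}w_is_i&\le\frac2n\sum_{i=1}^nz_i^\top L^\top M_{ii}Lz_i+\frac2n\sum_{i\in G}b_i^\top M_{00}b_i\\
&\le\frac1{16}\tr(M_{00}\Sigma)+4\lambda_{k+1}\tr M_{00}\le\frac18\tr\big(M_{00}(\Sigma_w+\tau I)\big)\le\frac18 .
\end{align*}
A halving step takes place only when $\frac1n\sum_iw_is_i>1/2$. By Lemma~\ref{l:safe}, the weights remain safe, so the output is $\tau$-balanced.\qed

\subsection{Proof of Proposition~\ref{p:spec}}

\paragraph{Step 1: the output satisfies~\eqref{e:bal}.}
Let $|T|\le\epsilon n$. For $i\notin U$, we have $x_ix_i^\top\preceq A_V/(16\epsilon)$. When Stage~2 stops, it follows that $a^\top\Sigma_w[T]a\le a^\top A_Va/8$ for all $a\in V$. Since weights only decrease, $b^\top\Sigma_wb\le t\|b\|^2$ for all $b\in V^\perp$. For $v=a+b$, we get $a^\top\Sigma_wa\le2v^\top\Sigma_wv+2t\|b\|^2$, and therefore
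\[
v^\top\Sigma_w[T]v\le\tfrac14\big(a^\top\Sigma_wa+t\|a\|^2\big)+2t\|b\|^2\le\tfrac12\big(v^\top\Sigma_wv+5t\|v\|^2\big).
\]

\paragraph{Step 2: the number of rounds.}
In Stage~1, $\frac1n\sum_iw_is_i=r$. Put $\Phi(A)=\log\det(I+A^p)$. After a halving step, the new matrix satisfies $0\preceq A'\preceq A$, so $A'=A^{1/2}BA^{1/2}$ for some $0\preceq B\preceq I$. By (F4) with $f(x)=\log(1+x)$, the inequality $B^p\preceq B$, and (F5),
\[
\Phi(A')\le\log\det(I+A^{p/2}BA^{p/2})\le\Phi(A)-\tr\big(\psi(A)(A-A')\big)=\Phi(A)-r/2 .
\]
The scalar inequalities $\frac x{1+x}\le\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ give $r\le\Phi(A)\le Cp\Lambda r$. So each step multiplies $\Phi$ by at most $1-c/(p\Lambda)$. Initially $\Phi\le Cdp\Lambda$, and $\Phi>1$ as long as the stage continues. There are thus $O(\Lambda^3)$ rounds, each of cost $O(nd^2)$.

Every eigenvalue of $A$ that is at least $1$ contributes at least $1/2$ to $r$. Hence $m:=\dim V\le\min(16k+2,d)$. In Stage~2 we have $s_i\le x_i^\top A_V^{-1}x_i$, so by (F5) each step decreases $\log\det(A_V/t)$ by at least $1/32$. There are thus $O(m\Lambda)$ rounds, each of cost $O(nm^2)$.

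\paragraph{Step 3: Stage 1 is safe.}
Let $A_G=\Sigma_w[G]/t\preceq A$. Its $(k+1)$-th eigenvalue is at most $2\lambda_{k+1}/t\le1/16$. Its spectral decomposition therefore gives $A_G=A_1+A_2$, where $A_1$ has rank at most $k$, $0\preceq A_1\preceq A$ and $0\preceq A_2\preceq I/16$.

The matrix $\psi(A)^{1/2}A_1\psi(A)^{1/2}$ has rank at most $k$ and norm at most $1$. Also $\tr\psi(A)\le2r+1$, since $\psi(a)\le2a\psi(a)$ for $a\ge1/2$ and $\psi(a)\le1/d$ for $a<1/2$. When $r>8k+1$, we conclude that
\[
\frac1n\sum_{i\in G}w_is_i=\tr(\psi(A)A_G)\le k+\frac{2r+1}{16}\le\frac r4 .
\]
By Lemma~\ref{l:safe}, the weights remain safe.

\paragraph{Step 4: Stage 2 is safe.}
We have $\frac1n\sum_iw_ix_i^\top A_V^{-1}x_i\le m$. Hence $\sum_{i\in U}w_i\le16\epsilon(16k+2)n\le\beta n$, by the hypotheses on $k$ and $\nu$. Apply~\eqref{e:small} to the weights $w_i\mathbf 1_{i\in U}$. If $w$ is safe, this gives
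\[
\frac1n\sum_{i\in G}w_is_i\le\frac{v^\top\Sigma v}{128}\le\frac{v^\top\Sigma_wv}{64}\le\frac1{64},
\]
whereas $\frac1n\sum_iw_is_i>1/16$. By Lemma~\ref{l:safe}, the output is safe, hence $\tau$-balanced.\qed

\subsection{Proofs of Theorems~\ref{t:main} and~\ref{t:weak}}

We work on the event of Proposition~\ref{p:sdp} or~\ref{p:spec}. It has probability at least $1-3\delta/4$, and the conclusion of Lemma~\ref{l:good} holds on it. That lemma gives $\lambda_1\le2\max_i\|X_i\|^2$, so the first call in Algorithm~\ref{alg} returns $\tau$-balanced weights. The loop preserves this property, since the filters always ensure~\eqref{e:bal}.

If the algorithm leaves the loop at line~4, then $\tau/2<160\lambda_{k+1}$. If it leaves at line~2, then $2\tau\le\lambda_{\min}(\Sigma_w)\le4\lambda_d+\tau$ by~\eqref{e:cov}. In both cases, the final weights are $\bar\tau$-balanced for the deterministic value $\bar\tau=320\kappa_k\lambda_d$. The lower bound in~\eqref{e:cov} ends the loop as soon as $\tau\le\lambda_d/4$. Every call therefore uses $\tau\ge\lambda_d/8$, which gives the running time.

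We now apply the proof of Theorem~\ref{t:generic} with $\bar\tau$. It requires only one more event, of probability at least $1-\delta/4$. This proves Theorem~\ref{t:main}.

If $k\ge d$, then $\kappa_k=1$ and Theorem~\ref{t:weak} follows from Theorem~\ref{t:main}. Otherwise $\bar\tau=320\lambda_{k+1}$, and we bound $\|\theta-\ts\|$ by $\Delta$ in~\eqref{e:dev}. The conditions leading to~\eqref{e:loc} then hold with $r^2=C(\nu/\mu^2+\Delta\sqrt{\epsilon\lambda_{k+1}}/\mu)$.\qed

\subsection{Proof of Theorem~\ref{t:lower}}

In this proof, all constants are absolute and $\varphi$ is the standard Gaussian density.

\paragraph{Step 1: the clean model.}
Sort $\lambda_1,\dots,\lambda_k$ into the intervals $[2^l\lambda_k,2^{l+1}\lambda_k)$. One of these intervals, say $[a,2a)$, contains $(\lambda_j)_{j\in J}$ for a set $J\subseteq[k]$ with $|J|\ge k/\log_2(2\lambda_1/\lambda_k)$. Put $m=|J|+1$ and $s=\lambda_d/(2a)\le1/(2\kappa_k)$. Let $\Sigma_0$ be diagonal, with entries $a$ on $J\cup\{d\}$ and $\lambda_j$ elsewhere. The index $u$ ranges over the vectors with entries $\pm1/\sqrt m$ on $J\cup\{d\}$ and $0$ elsewhere.

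Given a random pair $(T,Y)\in\R^2$ and an independent $g\sim\cN(0,I_d)$, define
\[
Z=Tu+(I-uu^\top)g,\qquad X=\Sigma_0^{1/2}Z .
\]
In the clean model, $Y\sim\cN(0,1)$, and given $Y=y$ the law of $T$ is $\cN(x,v)$, where
\[
x=\sqrt s\,\rho y,\qquad v=s(1-\rho^2)\le1/2 .
\]
Then $(X,Y)$ is Gaussian and $\E[Y\mid X]=\rho T/\sqrt s$, which has variance $\rho^2$. The spectrum of $\Sigma$ is obtained from $(\lambda_j)$ by replacing $\lambda_j$ by $a$ for $j\in J$, and $\lambda_d$ by $as=\lambda_d/2$. So the clean model has the properties listed in (a).

\paragraph{Step 2: the outliers.}
For each $y$, put $q=1+y^2$, $p=\eta q/10$ and $r=\max(1,1/p)$. The condition on $\rho$ gives $x^2\le p/6$. Consider the positive measure
\[
\pi_y=\cN(x,v)+\alpha_1\cN(-rx,v)+\alpha_2\cN(2rx,v)+\frac p2(\delta_b+\delta_{-b}),
\]
where $\alpha_1=(4r^{-1}-r^{-3})/3$, $\alpha_2=(r^{-1}-r^{-3})/6$, and $b\ge0$ is chosen below. One checks that
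\[
1-\alpha_1r+2\alpha_2r=0,\qquad1-\alpha_1r^3+8\alpha_2r^3=0,\qquad\alpha_1+\alpha_2\le\tfrac32\min(1,p).
\]
So the first and third moments of $\pi_y$ vanish. The integral of $1-t^2$ against the three Gaussian components is
\[
\omega=(1+\alpha_1+\alpha_2)(1-v)-(1+\alpha_1r^2+4\alpha_2r^2)x^2 .
\]
The subtracted term is at most $3rx^2\le\max(1,p)/2$, so $-p\le\omega\le5/2$. We set $b^2=1+\omega/p$, which gives $\int(t^2-1)\,d\pi_y(t)=0$.

Let $P_u$ be the law of $(X,Y)$ when $(T,Y)$ has law proportional to $\varphi(y)\,\pi_y(dt)\,dy$. The mass added to $\cN(x,v)$ is at most $\eta q/4$, whose integral against $\varphi$ is $\eta/2$. This proves (a). Under $Q$, we let $Z\sim\cN(0,I_d)$ and $X=\Sigma_0^{1/2}Z$, and we let $Y$ be independent of $X$ with the same law as under the $P_u$.

\paragraph{Step 3: Hermite coefficients.}
Let $(h_j)_{j\ge0}$ be the orthonormal Hermite polynomials, and put $a_j=\E\big[\E[h_j(T)\mid Y]^2\big]$ under $P_u$. By Step~2, $a_0=1$ and $a_1=a_2=a_3=0$.

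For $v'\in[0,1]$ and a standard Gaussian $g_0$, the generating function of the Hermite polynomials gives
\[
\Big|\int h_j\,d\cN(x',v')\Big|=\frac{\big|\E(x'+\mathrm i\sqrt{1-v'}\,g_0)^j\big|}{\sqrt{j!}}\le2^j\Big(1+\frac{|x'|^j}{\sqrt{j!}}\Big),
\]
where we used $\E|g_0|^j\le\sqrt{j!}$. The first component of $\pi_y$ has center $|x|\le\sqrt q$. The others have total mass at most $\eta q/4$ and centers bounded by $C\sqrt{q/\eta}$. Hence, for $j\ge2$,
\[
\Big|\int h_j\,d\pi_y\Big|\le C^j\eta^{1-j/2}\Big(q+\frac{q^{1+j/2}}{\sqrt{j!}}\Big).
\]
Every $\pi_y$ has mass at least $1$, and $\int q^{j+2}\varphi(y)\,dy\le C^jj!$. It follows that
\begin{equation}\label{e:herm}
a_j\le\int\Big(\int h_j\,d\pi_y\Big)^2\varphi(y)\,dy\le C^j\eta^{2-j}\qquad\text{for }j\ge4 .
\end{equation}

\paragraph{Step 4: proof of (b).}
For a multi-index $\iota\in\mathbb N^d$ with $|\iota|=j$, the generating function also gives
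\[
\E_{P_u}[h_\iota(Z)\mid Y]=\sqrt{j!/\iota!}\;u^\iota\,\E[h_j(T)\mid Y].
\]
The labels have the same law under $\mathbb P$ and $\mathbb Q$, and they are independent of $u$. Conditionally on them, expand $f$ in the Hermite basis of $(Z_1,\dots,Z_{2n})$. The Cauchy--Schwarz inequality and the multinomial formula give
\[
\Adv_D(\mathbb P,\mathbb Q)^2\le\E_{u,u'}\sum_{j_1+\dots+j_{2n}\le D}\ \prod_{i=1}^{2n}a_{j_i}(u^\top u')^{j_i},
\]
where $u$ and $u'$ are independent and uniform. By Khintchine's inequality, $\E|u^\top u'|^l\le(D/m)^{l/2}$ for every integer $l\le D$. With~\eqref{e:herm}, we get
\[
\Adv_D(\mathbb P,\mathbb Q)^2\le\Big(1+\eta^2\sum_{j\ge4}\chi^j\Big)^{2n},\qquad\text{where }\chi=\frac C\eta\sqrt{\frac Dm}.
\]
Since $m\le n$, we have $\chi^2\le C^2nD/(\eta m)^2\le C^2\zeta/C_1$. So $\chi\le1/2$ when $\zeta\le1$ and $C_1$ is large. The right-hand side is then at most $\exp(4C^4nD^2/(\eta m)^2)\le e^\zeta$.

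\paragraph{Step 5: proof of (c).}
Compute $\wh\theta$ from the first $n$ samples, and average $\sign(Y_iX_i^\top\wh\theta)$ over the other $n$. Under $\mathbb Q$, these signs are conditionally centered.

Under $P_u$, suppose that $\|\wh\theta-\ts\|_\Sigma\le\rho/2$. The angle between $\wh\theta$ and $\ts$, for the inner product defined by $\Sigma$, is then at most $\pi/6$. In the clean model, $X^\top\wh\theta$ and $Y$ therefore have correlation at least $\sqrt3\rho/2$, and the expected sign is at least $\frac2\pi\arcsin(\sqrt3\rho/2)\ge0.55\rho$. Since $\rho\ge\sqrt{\eta/30}\ge2\eta$, the expected sign under $P_u$ is at least $0.55\rho(1-\eta/2)-\eta/2\ge\rho/4$. By Hoeffding's inequality, comparing the average with $\rho/8$ gives the required test.\qed

\end{document}
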